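# A Regularized Variational Inequality Attains the Worst-Case Approximation Threshold for Inconsistent Firmly Nonexpansive Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case approximability of the nonconvex problem of fitting equations $F_i(L_ix)=p_i$ in the least-squares sense over a closed convex set, where $L_i$ is linear and $F_i$ is firmly nonexpansive. Suppose that some feasible signal has a residual of norm at most $\varepsilon$ and a linear response of norm at most $r$. Then a Tikhonov-regularized form of the variational inequality of Combettes and Woodstock yields, to any accuracy, a squared residual of at most $\varepsilon^2+\varepsilon r$. If the operators $2F_i-\mathrm{Id}$ are $q$-Lipschitzian with $q<1$, the unregularized variational inequality comes within a factor $1/(1-q^2)$ of the least squared residual. Improving either bound is NP-hard, both for scalar (leaky) rectifiers on a box and for a fixed vector nonlinearity without constraints. In the black-box model, it requires a number of evaluations exponential in the dimension. For scalar rectifiers without constraints, we prove NP-hardness up to a factor $1-1/\pi$.

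## 1 Introduction

Clipping, thresholding, and many other nonlinear acquisition processes can be written as a linear operator followed by a firmly nonexpansive one [6]. Noise and modeling errors usually make the resulting equations inconsistent, and one then looks for a signal with a small residual.

Given a real Hilbert space $\mathcal G$ and $q\in\left]0,1\right]$, set
$$
\mathcal F_q(\mathcal G)=\big\{(\mathrm{Id}+R)/2 \mid R\colon\mathcal G\to\mathcal G\ \text{is $q$-Lipschitzian}\big\}.
$$
Thus $\mathcal F_1(\mathcal G)$ is the class of all firmly nonexpansive operators [3, Proposition 4.4].

**Problem 1.1.** Let $q\in\left]0,1\right]$, let $I$ be a nonempty finite set, and let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Each $i\in I$ comes with a weight $\omega_i>0$, a real Hilbert space $\mathcal G_i$, a point $p_i\in\mathcal G_i$, a bounded linear operator $L_i\colon\mathcal H\to\mathcal G_i$, and an operator $F_i\in\mathcal F_q(\mathcal G_i)$. The goal is to
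$$
\underset{x\in C}{\text{minimize}}\quad f(x)=\sum_{i\in I}\omega_i\|F_i(L_ix)-p_i\|^2. \tag{1.1}
$$

**Example 1.2.** Suppose that each $F_i$ is a real function whose difference quotients lie in $[\alpha,\kappa\alpha]$, where $\alpha>0$ and $\kappa>1$. Dividing the equations by $(1+\kappa)\alpha$ gives an instance of Problem 1.1 with $q=(\kappa-1)/(\kappa+1)$. The simplest nonlinear member of $\mathcal F_q(\mathbb R)$ is the leaky rectifier
$$
\varphi_q\colon\xi\mapsto(\xi+q|\xi|)/2 .
$$
In particular, $\varphi_1$ is the projection onto $\left[0,+\infty\right[$, also called the ReLU.

Because $f$ is not convex, Combettes and Woodstock [6] set (1.1) aside in favor of the case $\lambda=0$ of the following problem.

**Problem 1.3.** In the setting of Problem 1.1, let $\lambda\geq0$. Find $x\in C$ such that
$$
(\forall x'\in C)\quad\sum_{i\in I}\omega_i\langle L_i(x'-x)\mid F_i(L_ix)-p_i+\lambda L_ix\rangle\geq0. \tag{1.2}
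$$

The case $\lambda>0$ also fits their model, since it amounts to appending the equations $L_ix=0$ with weights $\lambda\omega_i$. It is shown in [6] that the relaxation with $\lambda=0$ is exact for consistent equations, and its residual is proposed in [6, Remark 4.2] as an estimate of the inconsistency $\inf_C\sqrt f$. This leaves two questions. How much is lost by solving (1.2) instead of (1.1)? Can another efficient method lose less?

Given $\varepsilon>0$ and $r>0$, call Problem 1.1 *$(\varepsilon,r)$-consistent* if some $x^*\in C$ satisfies
$$
f(x^*)\leq\varepsilon^2\quad\text{and}\quad\sum_{i\in I}\omega_i\|L_ix^*\|^2\leq r^2 .
$$
In the worst case over such instances, both questions are answered by the function
$$
\Phi_q(\varepsilon,r)=\max_{0\leq s\leq r}\Big(\big(\varepsilon+\tfrac{qs}{2}\big)^2-\tfrac{s^2}{4}\Big)=
\begin{cases}
\varepsilon^2+q\varepsilon r-\dfrac{(1-q^2)r^2}{4},&\text{if }(1-q^2)r<2q\varepsilon;\\[2mm]
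\dfrac{\varepsilon^2}{1-q^2},&\text{otherwise.}
\end{cases}\tag{1.3}
$$

- For an explicit $\lambda$, every solution to Problem 1.3 satisfies $f(x)\leq\Phi_q(\varepsilon,r)$. A linearly convergent iteration meets this bound to any accuracy (Theorem 4.1 and Proposition 4.2).
- For rational $q$, guaranteeing any smaller value is NP-hard. This is so when $C$ is a box and every $F_i$ is $\varphi_q$. It is also so when $C$ is the whole space and every $F_i$ is one fixed vector nonlinearity (Theorem 5.1).
- When the nonlinearity is accessible only through its values, guaranteeing any smaller value takes exponentially many evaluations, even for proximity operators and without constraints (Theorem 5.4).

For firmly nonexpansive operators, the threshold is therefore $\varepsilon^2+\varepsilon r$. For the sensors of Example 1.2 with rational $\kappa$ and box constraints, the best polynomial-time approximation ratio is the Kantorovich constant $(1+\kappa)^2/(4\kappa)$, unless P = NP. When the nonlinearities are scalar *and* there is no constraint, we locate the threshold only to within a factor $1-1/\pi$.

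For scalar nonlinearities and $\lambda=0$, (1.2) minimizes the matching loss of [1]. Gollakota, Gopalan, Klivans, and Stavropoulos [10] used this loss to obtain a ratio of order $\kappa$ and a squared error of order $\varepsilon r$; see also [8]. The orders of magnitude of our upper bounds are thus known in the scalar case. The factor $1/(1-q^2)$ also appears in the bound of Tsitsiklis and Van Roy [17] on the squared distance between the fixed point of a contraction and its Galerkin approximation. Estimation errors of variational inequalities under data formation models are studied in [12, 14, 18].

On the negative side, the least squared error of a single ReLU is NP-hard to approximate within any constant factor [9]. Constant factors are also ruled out for improper learning, under an average-case assumption [7]. These results do not identify a threshold in terms of $\varepsilon$, $r$, or $\kappa$, and we know of no earlier matching lower bound.

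Our reductions use the smooth label cover technique of Guruswami, Raghavendra, Saket, and Wu [11] and of Briët, Regev, and Saket [5], including their use of the central limit theorem. Encoding two-prover games by polytopes goes back to [4], and hiding a direction from an oracle algorithm goes back to [16].

Section 2 collects the tools, and Section 3 constructs the nonlinearities for which (1.3) is attained. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 2 Notation and preliminary results

### 2.1 Notation

We use the conventions of [3]. In $\mathbb R^k$, $\|\cdot\|$ is the Euclidean norm and $(e_j)_{1\leq j\leq k}$ is the canonical basis. We write $[k]=\{1,\dots,k\}$.

In Problem 1.1, equip $\mathcal G=\bigoplus_{i\in I}\mathcal G_i$ with the scalar product $\sum_{i\in I}\omega_i\langle y_i\mid y_i'\rangle$, and set
$$
Lx=(L_ix)_{i\in I},\qquad Fy=(F_iy_i)_{i\in I},\qquad p=(p_i)_{i\in I},\qquad R=2F-\mathrm{Id}.
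$$
Then $R$ is $q$-Lipschitzian, $F$ is nonexpansive, and $f(x)=\|F(Lx)-p\|^2$.

**Lemma 2.1.** *Let $y$ and $y^*$ be in $\mathcal G$, and set $u=Fy-p$, $u^*=Fy^*-p$, and $d=y^*-y$. Then*
$$
\|u\|^2+\langle d\mid u\rangle\leq\|u^*\|^2+q\|u^*\|\,\|d\|-\frac{1-q^2}{4}\|d\|^2. \tag{2.1}
$$

*Proof.* We have $u+d/2=u^*-(Ry^*-Ry)/2$. Hence $\|u+d/2\|\leq\|u^*\|+q\|d\|/2$, and squaring gives (2.1). ∎

### 2.2 Smooth label cover

An instance of label cover consists of a regular graph $(V,E)$ and, for each edge $e=\{u,v\}$, two maps $\pi_{e,u}$ and $\pi_{e,v}$ from $[k]$ to $[k']$. A labeling $(j_v)_{v\in V}\in[k]^V$ *satisfies* $e$ if $\pi_{e,u}(j_u)=\pi_{e,v}(j_v)$. We use the following theorem of [11], in the form recalled in [5].

**Theorem 2.2.** *For every $\zeta>0$ there is an integer $m$ with the following property. For every $\gamma>0$ there are integers $k$ and $k'$ for which it is NP-hard to distinguish instances in which some labeling satisfies every edge from instances in which every labeling satisfies less than a fraction $\zeta$ of the edges. This holds for instances such that:*

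1. *for every $v\in V$ and all distinct $j,j'\in[k]$, at most a fraction $\gamma$ of the edges $e$ at $v$ satisfy $\pi_{e,v}(j)=\pi_{e,v}(j')$;*
2. *every fiber of every $\pi_{e,v}$ has at most $m$ elements;*
3. *for every $\delta>0$, every set of $\delta|V|$ vertices spans at least $\delta^2|E|/2$ edges.*

Call $z\in\mathbb R^k$ *$\delta$-peaked* if $\|z\|_\infty\geq\delta$ and $\|z\|\leq1/\delta$. The next lemma is the decoding argument of [5, 11], with a tolerance added in the linear equations.

**Lemma 2.3.** *For every rational $\delta\in\left]0,1\right[$ there is an integer $k$ such that, given a finite set $V$ and a rational matrix $B$ acting on $(\mathbb R^k)^V$, it is NP-hard to distinguish the following cases.*

- **(Y)** *Some $x=(x_v)_{v\in V}$ whose blocks are all canonical basis vectors satisfies $Bx=0$.*
- **(N)** *Every $x$ such that $\|Bx\|_\infty\leq1$ has at most $\delta|V|$ blocks that are $\delta$-peaked.*

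*Proof.* Apply Theorem 2.2 with $\zeta=\delta^{10}/1024$, which fixes $m$. Then set $M=16m^2/\delta^4$ and $\gamma=\delta^2/(4M^2)$. For each edge $e=\{u,v\}$ and each $l\in[k']$, let $B$ have the row
$$
x\mapsto\frac4\delta\bigg(\sum_{j\in\pi_{e,u}^{-1}(l)}x_u(j)-\sum_{j\in\pi_{e,v}^{-1}(l)}x_v(j)\bigg). \tag{2.2}
$$
If a labeling satisfies every edge, then (Y) holds with $x_v=e_{j_v}$.

Now suppose that (N) fails at $x$, and let $V'$ index the $\delta$-peaked blocks of $x$. For $v\in V'$, set
$$
A_v=\{j\mid |x_v(j)|\geq\delta/4\}\quad\text{and}\quad A_v'=\{j\mid |x_v(j)|\geq\delta/(4m)\}.
$$
Then $1\leq|A_v|\leq16/\delta^4$ and $|A_v'|\leq M$. Call an edge $e=\{u,v\}\subset V'$ *good* if $\pi_{e,u}$ is injective on $A_u'$ and $\pi_{e,v}$ is injective on $A_v'$. By property 1 and regularity, injectivity fails for at most $\gamma M^2|E|=\delta^2|E|/4$ edges. By property 3, at least $\delta^2|E|/4$ edges are therefore good.

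Let $e=\{u,v\}$ be good. Pick $j$ such that $|x_u(j)|\geq\delta$, and set $l=\pi_{e,u}(j)$. The other elements of $\pi_{e,u}^{-1}(l)$ lie outside $A_u'$, so the first sum in (2.2) has modulus at least $3\delta/4$. Since $\|Bx\|_\infty\leq1$, the second sum has modulus at least $\delta/2$. At most one of its indices lies in $A_v'$, and the others contribute at most $\delta/4$ in total. Hence some $j'\in A_v$ satisfies $\pi_{e,v}(j')=l$.

Label each $v\in V'$ independently and uniformly in $A_v$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $(\delta^2/4)(\delta^4/16)^2=\zeta$. Thus (N) holds whenever every labeling satisfies less than a fraction $\zeta$ of the edges. ∎

## 3 Extremal Wiener models

Throughout this section, $q\in\left]0,1\right]$ is fixed, and $\ell$, $a$, and $b$ are strictly positive numbers. We assume that
$$
a^2+b^2=1,\quad\text{and we set}\quad s=2\ell a\quad\text{and}\quad\rho=\ell b. \tag{3.1}
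$$
Each model below has residual $\rho$ at the origin, and residual equal or close to $\ell(1-qa)$ at certain inputs of norm $s$. These numbers parametrize (1.3).

**Lemma 3.1.** *Let $\varepsilon>0$, $r>0$, and $\beta<\Phi_q(\varepsilon,r)$. There exist rational $\ell$, $a$, and $b$ as in (3.1) such that*
$$
s<r,\qquad\ell(1-qa)<\varepsilon,\qquad\text{and}\qquad\rho^2>\beta. \tag{3.2}
$$

*Proof.* By continuity, there exist $\varepsilon'\in\left]0,\varepsilon\right[$ and $r'\in\left]0,r\right[$ such that $\Phi_q(\varepsilon',r')>\beta$. The corresponding maximum in (1.3) is attained at some $s\in\left]0,r'\right]$. Set
$$
\ell=\varepsilon'+qs/2,\qquad a=s/(2\ell),\qquad b=\sqrt{\Phi_q(\varepsilon',r')}/\ell .
$$
Then (3.1) holds and $\ell(1-qa)=\varepsilon'$, which gives (3.2). Since these inequalities are strict and rational points are dense in the unit circle, the parameters can be taken rational. ∎

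### 3.1 Rectifiers

Let $Y$ be a random variable such that
$$
\mathsf P\Big(Y=\frac{2a\rho}{1+a}\Big)=\frac{1+a}{2}\quad\text{and}\quad\mathsf P\Big(Y=-\frac{2a\rho}{1-a}\Big)=\frac{1-a}{2}. \tag{3.3}
$$
Direct computation gives
$$
\mathsf EY=0,\qquad\mathsf EY^2=s^2,\qquad\text{and}\qquad|Y|=a(2\rho-Y). \tag{3.4}
$$
Let $Y_1,\dots,Y_k$ be independent copies of $Y$, and set
$$
h\colon\mathbb R^k\to\mathbb R\colon z\mapsto\mathsf E\Big(\varphi_q\Big(\sum_{j=1}^kz_jY_j\Big)-\rho\Big)^2
\quad\text{and}\quad
c_q=1-\frac{2q^2}{\pi(1+q^2)}. \tag{3.5}
$$
Note that $1-1/\pi\leq c_q<1$.

**Lemma 3.2.** *The following hold.*

(i) *For every $j\in[k]$, $h(e_j)=\ell^2(1-qa)^2$.*

(ii) *For every $z\in\mathbb R^k$, $h(z)\geq\rho^2-\rho s\|z\|$.*

(iii) *For every $\eta>0$ there exists $\delta_0>0$, independent of $k$, such that $h(z)\geq c_q\rho^2-\eta$ whenever $0<\delta\leq\delta_0$ and $z$ is not $\delta$-peaked.*

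*Proof.* (i): By (3.4), $\varphi_q(Y)-\rho=(1-qa)(Y/2-\rho)$. Moreover, $\mathsf E(Y/2-\rho)^2=s^2/4+\rho^2=\ell^2$.

(ii): Set $Z=\sum_jz_jY_j$. Since $Z$ is centered, $\mathsf E\varphi_q(Z)=q\,\mathsf E|Z|/2\leq s\|z\|/2$. Now use $h(z)\geq\rho^2-2\rho\,\mathsf E\varphi_q(Z)$.

(iii): We have $\mathsf EZ^2=s^2\|z\|^2$ and $\mathsf EZ^4\leq3(\mathsf EY^4)\|z\|^4$. For $z\neq0$, Hölder's inequality therefore gives
$$
\mathsf E|Z|\geq(\mathsf EZ^2)^{3/2}(\mathsf EZ^4)^{-1/2}\geq c\|z\|,
$$
where $c>0$ does not depend on $k$. Set $M=4\rho/(qc)$. If $\|z\|\geq M$, Jensen's inequality yields $h(z)\geq(q\,\mathsf E|Z|/2-\rho)^2\geq\rho^2$.

Consequently, if the claim fails, there are vectors $z^{(n)}$, of arbitrary dimensions, such that
$$
\|z^{(n)}\|\leq M,\qquad\|z^{(n)}\|_\infty\to0,\qquad h(z^{(n)})<c_q\rho^2-\eta .
$$
Along a subsequence, $s\|z^{(n)}\|\to\sigma\geq0$. By Lindeberg's theorem, the corresponding sums $Z$ converge in distribution to a centered normal variable with variance $\sigma^2$. Their fourth moments are bounded, so
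$$
h(z^{(n)})\to\rho^2-q\rho\sigma\sqrt{2/\pi}+\frac{1+q^2}{4}\sigma^2 .
$$
The minimum of this expression over $\sigma$ is $c_q\rho^2$, which is a contradiction. ∎

### 3.2 A vector nonlinearity

The factor $c_q$ disappears if the nonlinearity may act on a whole block.

**Lemma 3.3.** *Let $\delta\in\left]0,1\right[$. Define $S\colon\mathbb R^k\to\mathbb R^k\colon z\mapsto(\max\{z_j-s\delta,0\})_{j\in[k]}$ and*
$$
Q\colon\mathbb R^k\times\mathbb R\to\mathbb R^k\times\mathbb R\colon(z,t)\mapsto\tfrac12\big(z-qa\,Sz,\ t+qb\,\|Sz\|_\infty\big).
$$
*Set $\widetilde h(z)=\|Q(sz,0)-(0,\rho)\|^2$. Then the following hold.*

(i) *$Q$ is piecewise affine, $Q\in\mathcal F_q(\mathbb R^{k+1})$, and $Q(0,t)=(0,t/2)$.*

(ii) *For every $j\in[k]$, $\widetilde h(e_j)=\ell^2(1-qa(1-\delta))^2$.*

(iii) *If $\delta\leq(1-a)s/(2\rho)$ and $z$ is not $\delta$-peaked, then $\widetilde h(z)\geq\rho^2$.*

*Proof.* (i): The maps $S$ and $\|S\cdot\|_\infty$ are piecewise affine and $1$-Lipschitzian, they vanish at $0$, and $a^2+b^2=1$.

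(ii): By (3.1), $Q(se_j,0)-(0,\rho)=\ell(1-qa(1-\delta))(ae_j,-b)$.

(iii): If $\|z\|_\infty<\delta$, then $S(sz)=0$ and the last coordinate of the residual is $-\rho$. If $\|z\|>1/\delta$, then, since $\|S(sz)\|\leq s\|z\|$, the first $k$ coordinates have norm at least $(1-a)s\|z\|/2\geq\rho$. ∎

### 3.3 A planar potential

The next function will produce extremal proximity operators.

**Lemma 3.4.** *There exists a differentiable function $\psi\colon\mathbb R^2\to\mathbb R$ with a $1$-Lipschitzian gradient such that $\psi(\xi,t)=t|t|/2$ when $\xi\leq0$, and $\nabla\psi(\xi,0)=\xi(-a,b)$ when $\xi\geq0$.*

*Proof.* Set
$$
H=\begin{pmatrix}-a&b\\ b&a\end{pmatrix},\qquad w_+=(1-a,b),\qquad w_-=(1+a,-b).
$$
The matrix $H$ is symmetric and orthogonal, and $Hw_\pm=\pm w_\pm$. The rays through $w_+$ and $w_-$ cut the half-plane $\{\xi\geq0\}$ into three sectors. Define $\psi$ as prescribed on $\{\xi\leq0\}$ and, on these sectors, set
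$$
\psi(y)=\begin{cases}
\|y\|^2/2,&\text{between $e_2$ and $w_+$};\\
\langle y\mid Hy\rangle/2,&\text{between $w_+$ and $w_-$};\\
-\|y\|^2/2,&\text{between $w_-$ and $-e_2$}.
\end{cases}
$$
The gradients of the four pieces are $(0,|t|)$, $y$, $Hy$, and $-y$. Values and gradients agree on the common rays. Thus $\nabla\psi$ is continuous and piecewise linear, with pieces of norm at most $1$. Finally, $e_1$ lies in the middle sector and $He_1=(-a,b)$. ∎

## 4 Analysis and solution of Problem 1.3

Let $K$ be the closure of $L(C)$. The set $L(C)$ is itself closed if, for instance, $C$ is bounded or is a polyhedron in a Euclidean space.

**Theorem 4.1.** *In Problem 1.3, suppose that $q<1$ or $\lambda>0$, and set*
$$
T\colon\mathcal G\to\mathcal G\colon y\mapsto\operatorname{proj}_K\Big(\frac{2p-Ry}{1+2\lambda}\Big)\quad\text{and}\quad\chi=\frac{q}{1+2\lambda}<1 .
$$
*Then the following hold.*

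(i) *$T$ is $\chi$-Lipschitzian and has a unique fixed point $\overline y$. The solutions to Problem 1.3 are the points $x\in C$ such that $Lx=\overline y$. In particular, a solution exists if $L(C)$ is closed.*

(ii) *For every $x^*\in C$,*
$$
\|F\overline y-p\|^2+\frac\lambda2\|\overline y\|^2\leq\frac{1+2\lambda}{1+2\lambda-q^2}\,f(x^*)+\frac\lambda2\|Lx^*\|^2. \tag{4.1}
$$

(iii) *If $q<1$ and $\lambda=0$, then $\|F\overline y-p\|^2\leq(1-q^2)^{-1}\inf_Cf$.*

(iv) *If Problem 1.1 is $(\varepsilon,r)$-consistent and*
$$
\lambda=\max\Big\{0,\ \frac{q\varepsilon}{r}-\frac{1-q^2}{2}\Big\}, \tag{4.2}
$$
*then $\|F\overline y-p\|^2\leq\Phi_q(\varepsilon,r)$.*

*Proof.* (i): Since $\operatorname{proj}_K$ is nonexpansive, $T$ is $\chi$-Lipschitzian, and Banach's theorem applies. By the characterization of projections, $y=Ty$ if and only if
$$
y\in K\quad\text{and}\quad(\forall y'\in K)\quad\langle y'-y\mid Fy-p+\lambda y\rangle\geq0. \tag{4.3}
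$$
For $y=Lx$ with $x\in C$, this is (1.2), because $L(C)$ is dense in $K$.

(ii): Apply Lemma 2.1 with $y=\overline y$ and $y^*=Lx^*$. By (4.3),
$$
\langle d\mid u\rangle\geq-\lambda\langle d\mid\overline y\rangle=\frac\lambda2\big(\|d\|^2+\|\overline y\|^2-\|y^*\|^2\big).
$$
Substituting into (2.1) gives
$$
\|u\|^2+\frac\lambda2\|\overline y\|^2\leq\|u^*\|^2+\frac\lambda2\|y^*\|^2+\Big(q\|u^*\|\,\|d\|-\frac{1+2\lambda-q^2}{4}\|d\|^2\Big).
$$
The term in parentheses is at most $q^2\|u^*\|^2/(1+2\lambda-q^2)$, which yields (4.1).

(iii): Set $\lambda=0$ in (4.1).

(iv): If (4.2) gives $\lambda=0$, then $(1-q^2)r\geq2q\varepsilon$. Hence $q<1$ and (iii) applies. Otherwise $1+2\lambda-q^2=2q\varepsilon/r$, and the right-hand side of (4.1) is at most
$$
\varepsilon^2+\frac{q\varepsilon r}{2}+\frac{r^2}{4}\Big(\frac{2q\varepsilon}{r}-(1-q^2)\Big)=\Phi_q(\varepsilon,r).\qquad∎
$$

The next iteration approaches these bounds whether or not $L(C)$ is closed.

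**Proposition 4.2.** *In the setting of Theorem 4.1, let $\eta>0$ and $x_0\in C$. For every $n\in\mathbb N$, choose $x_{n+1}\in C$ such that $\|Lx_{n+1}-T(Lx_n)\|\leq\eta$. Then*
$$
(\forall n\in\mathbb N)\quad\sqrt{f(x_n)}\leq\|F\overline y-p\|+\frac{\chi^n\|Lx_0-T(Lx_0)\|+\eta}{1-\chi}.
$$

*Proof.* We have $\|Lx_{n+1}-\overline y\|\leq\chi\|Lx_n-\overline y\|+\eta$ and $\|Lx_0-\overline y\|\leq\|Lx_0-T(Lx_0)\|/(1-\chi)$. Iterate the first inequality and use the nonexpansiveness of $F$. ∎

Each step takes one evaluation of $F$ and the solution of one linear least-squares problem over $C$. For fixed $q$ and $\lambda$, the number of steps is logarithmic in the accuracy and does not involve the dimension.

Suppose in addition that $\lambda$ and the data are rational, that $C$ is a polyhedron, and that $F$ can be evaluated in polynomial time. One can then round the argument of $\operatorname{proj}_K$ to a fixed grid and solve each step by convex quadratic programming [13]. The bounds in Theorem 4.1(iii)–(iv) are thereby met up to an additive error $\eta$, in time polynomial in the input size and $\log(1/\eta)$.

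**Remark 4.3.** Theorem 4.1 turns the one-sided estimate of [6, Remark 4.2] into a two-sided one. Set $\Delta=\inf_C\sqrt f$. If $q<1$ and $x$ solves Problem 1.3 with $\lambda=0$, then
$$
\sqrt{(1-q^2)f(x)}\leq\Delta\leq\sqrt{f(x)}.
$$
Now let $q=1$, and suppose that $L(C)$ is closed and lies in the ball of radius $r$ about $0$. Let $\varrho$ be the infimum of $\sqrt f$ over the solutions to Problem 1.3 as $\lambda>0$ varies. Then $\varrho^2\leq\varepsilon^2+\varepsilon r$ for every $\varepsilon>\Delta$, and therefore
$$
\sqrt{\varrho^2+r^2/4}-r/2\leq\Delta\leq\varrho .
$$

**Example 4.4.** When $q=1$, the regularization cannot be dropped. Set $\rho=\sqrt{\varepsilon^2+2\varepsilon r}$ and $(a,b)=(r,\rho)/(\varepsilon+r)$. Take
$$
C=[-r,r],\qquad Lx=(x,0),\qquad R(\xi,t)=(\xi+r)(-a,b),\qquad p=(-r/2,\rho).
$$
Then $F(Lx)-p=\big((1-a)(x+r)/2,\ b(x+r)/2-\rho\big)$. We have $f(r)=\varepsilon^2$, so the instance is $(\varepsilon,r)$-consistent. For $\lambda=0$, the only solution to Problem 1.3 is $-r$, and $f(-r)=\varepsilon^2+2\varepsilon r$.

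## 5 Optimality of Problem 1.3

### 5.1 NP-hardness

In this subsection, the spaces are Euclidean and the input $(\omega_i,L_i,p_i)_{i\in I}$ is rational.

**Theorem 5.1.** *Fix a rational $q\in\left]0,1\right]$, numbers $\varepsilon>0$ and $r>0$, and $\beta\in\left[\varepsilon^2,\Phi_q(\varepsilon,r)\right[$. In each of the following settings, it is NP-hard to distinguish the $(\varepsilon,r)$-consistent instances of Problem 1.1 from those in which $f>\beta$ everywhere on $C$.*

(i) *$C=[0,1]^n$ and every $F_i$ is $\varphi_q$.*

(ii) *$C=\mathbb R^n$ and every $F_i$ is the same piecewise affine operator $Q\in\mathcal F_q(\mathbb R^{k+1})$, for suitable $k$ and $Q$ depending only on $(q,\varepsilon,r,\beta)$.*

(iii) *$C=\mathbb R^n$ and every $F_i$ is $\varphi_q$, provided that $\beta<c_q\Phi_q(\varepsilon,r)$, where $c_q$ is given by (3.5).*

*Proof.* Choose rational parameters by Lemma 3.1. In case (iii), apply that lemma to $\beta/c_q$, so that $c_q\rho^2>\beta$. In each case, a small rational $\delta>0$ is specified below, independently of $k$. Lemma 2.3 then supplies $k$ and an NP-hard family of inputs $(V,B)$.

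(i): Choose $\delta\leq1/2$ such that $(1-\delta)(\rho^2-\rho s\sqrt{2\delta})>\beta$. The unknown $x$ consists of blocks $x_v\in[0,1]^k$, for $v\in V$, and one further coordinate $x_0\in[0,1]$. We impose two groups of equations.

- For each $v\in V$ and each of the $2^k$ values $y$ of $(Y_1,\dots,Y_k)$, we impose $\varphi_q(\langle y\mid x_v\rangle)=\rho$. Its weight is the probability of $y$ divided by $|V|$.
- Let $\Gamma$ consist of the rows of $B$ and of the linear forms $x\mapsto\sum_jx_v(j)-x_0$, for $v\in V$. For each $g\in\Gamma$, we impose the two equations $\varphi_q(\pm2\rho\,g(x))=0$, each with weight $1$.

Since $k$ is a constant, this instance is constructed in polynomial time. The first group contributes $|V|^{-1}\sum_vh(x_v)$ to $f$. Since $\varphi_q(\xi)\geq\xi/2$ for $\xi\geq0$, we obtain
$$
f(x)\geq\frac1{|V|}\sum_{v\in V}h(x_v)+\rho^2\sum_{g\in\Gamma}g(x)^2. \tag{5.1}
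$$

In case (Y), take the blocks given by Lemma 2.3, together with $x_0=1$. Every $g\in\Gamma$ vanishes at $x$, so the second group contributes neither to $f(x)$ nor to $\|Lx\|$. By Lemma 3.2(i), (3.4), and (3.2),
$$
f(x)=\ell^2(1-qa)^2<\varepsilon^2\quad\text{and}\quad\|Lx\|^2=\mathsf EY^2=s^2<r^2 .
$$
The instance is therefore $(\varepsilon,r)$-consistent.

In case (N), suppose that $x\in C$ satisfies $f(x)\leq\beta$. Since $\beta<\rho^2$, (5.1) gives $|g(x)|\leq1$ for every $g\in\Gamma$. Hence $\|Bx\|_\infty\leq1$. Moreover, the coordinates being nonnegative, $\|x_v\|\leq\|x_v\|_1\leq2\leq1/\delta$ for every $v$. By (N), at least $(1-\delta)|V|$ blocks satisfy $\|x_v\|_\infty<\delta$. For these blocks, $\|x_v\|^2\leq\|x_v\|_\infty\|x_v\|_1\leq2\delta$. Lemma 3.2(ii) and (5.1) now give
$$
f(x)\geq(1-\delta)\big(\rho^2-\rho s\sqrt{2\delta}\big)>\beta,
$$
which is a contradiction.

(ii): Choose $\delta\leq(1-a)s/(2\rho)$ such that $(1-\delta)\rho^2>\beta$ and $\ell(1-qa(1-\delta))<\varepsilon$. Let $Q$ be the operator of Lemma 3.3. The unknown is $x\in(\mathbb R^k)^V$.

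For each $v\in V$, impose $Q(sx_v,0)=(0,\rho)$ with weight $1/|V|$. For each row $g$ of $B$, impose $Q(0,2\rho\,g(x))=(0,0)$ with weight $1$. By Lemma 3.3(i),
$$
f(x)=\frac1{|V|}\sum_{v\in V}\widetilde h(x_v)+\rho^2\|Bx\|^2 .
$$
In case (Y), the vector given by Lemma 2.3 satisfies $\|Lx\|=s<r$ and, by Lemma 3.3(ii), $f(x)<\varepsilon^2$. In case (N), $f(x)\leq\beta$ would imply $\|Bx\|_\infty\leq1$. Lemma 3.3(iii) would then give $f(x)\geq(1-\delta)\rho^2>\beta$, which is impossible.

(iii): Choose $\eta>0$ such that $c_q\rho^2-\eta>\beta$. Let $\delta_0$ be as in Lemma 3.2(iii), and choose $\delta\leq\delta_0$ such that $(1-\delta)(c_q\rho^2-\eta)>\beta$. Use the equations of (i) on $(\mathbb R^k)^V$, without the coordinate $x_0$ and with $\Gamma$ reduced to the rows of $B$.

Case (Y) is unchanged. In case (N), $f(x)\leq\beta$ again implies $\|Bx\|_\infty\leq1$. Then (5.1) and Lemma 3.2(iii) give $f(x)\geq(1-\delta)(c_q\rho^2-\eta)>\beta$, which is impossible. ∎

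**Corollary 5.2.** *Suppose that* P ≠ NP *and that $q\in\left]0,1\right]$ is rational.*

(i) *Fix $\varepsilon>0$, $r>0$, and $\beta<\Phi_q(\varepsilon,r)$. No polynomial-time algorithm finds $x\in C$ with $f(x)\leq\beta$ in every $(\varepsilon,r)$-consistent instance in which $C$ is a box and every $F_i$ is $\varphi_q$.*

(ii) *Let $q<1$ and let every $F_i$ be $\varphi_q$. Over boxes, no polynomial-time algorithm minimizes $f$ within a constant factor smaller than $1/(1-q^2)$. Over $\mathbb R^n$, the same holds for factors smaller than $c_q/(1-q^2)$.*

(iii) *Let $C=\mathbb R^n$, let every $F_i$ be the ReLU, and let $0\leq c<1-1/\pi$. Fix $\varepsilon$ and $r$ with $r/\varepsilon$ sufficiently large. No polynomial-time algorithm guarantees $f(x)\leq\varepsilon^2+c\,\varepsilon r$ in every $(\varepsilon,r)$-consistent instance.*

*Proof.* After increasing the target value if necessary, we may assume that it is rational and lies in the range covered by Theorem 5.1. Evaluating $f$ at the output of the algorithm would then distinguish the two cases of that theorem. For (ii), take $\varepsilon=1$ and $r=2q/(1-q^2)$, so that $\Phi_q(\varepsilon,r)=1/(1-q^2)$. For (iii), note that $\varepsilon^2+c\,\varepsilon r<c_1(\varepsilon^2+\varepsilon r)$ when $r/\varepsilon$ is large. ∎

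**Remark 5.3.** For $q=1$, Theorem 5.1(i) also holds with the hard clipper $\operatorname{proj}_{[0,\rho]}$ in place of $\varphi_1$. Case (Y) is unaffected because $Y<\rho$. In case (N), $f(x)<\rho^2$ still forces $|g(x)|\leq1$, and the proof of Lemma 3.2(ii) still applies because $\operatorname{proj}_{[0,\rho]}\leq\varphi_1$. Thus $\varepsilon^2+\varepsilon r$ is also the threshold for clipped linear measurements under pixel bounds, which is the type of observation used in [6, Section 5.1].

We do not claim that the constant $c_q$ in Theorem 5.1(iii) is optimal.

### 5.2 Black-box algorithms

The last result needs no complexity assumption. The algorithm may be randomized, may evaluate $F$ anywhere, and may perform unlimited computations between evaluations.

**Theorem 5.4.** *Fix $q\in\left]0,1\right]$, $\varepsilon>0$, $r>0$, and $\beta<\Phi_q(\varepsilon,r)$. There exist $c>0$ and $\rho>0$ such that the following holds for every $n\geq1$. Consider a single equation of weight $1$, with*
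$$
C=\mathbb R^n,\qquad L\colon\mathbb R^n\to\mathbb R^n\times\mathbb R\colon x\mapsto(x,0),\qquad p=(0,\rho).
$$
*For every algorithm that makes at most $N$ evaluations, there is a proximity operator $F\in\mathcal F_q(\mathbb R^{n+1})$ such that Problem 1.1 is $(\varepsilon,r)$-consistent and the output $x$ satisfies*
$$
\mathsf P\big(f(x)\leq\beta\big)\leq(N+1)e^{-cn}.
$$

*Proof.* Take the parameters of Lemma 3.1 and the function $\psi$ of Lemma 3.4. Let $\tau\in\left]0,1/2\right[$ and set $\mu=(1+\tau)^2+\tau$. For each unit vector $\theta\in\mathbb R^n$, define
$$
\sigma_\theta(x)=\langle\theta\mid x\rangle-\tau\sqrt{1+\|x\|^2},\qquad
\Psi_\theta(x,t)=\psi(\sigma_\theta(x),t),\qquad
F_\theta=\frac12\Big(\mathrm{Id}+\frac q\mu\nabla\Psi_\theta\Big).
$$

We first check that $F_\theta$ is admissible. We have
$$
\|\nabla\sigma_\theta(x)\|\leq1+\tau\quad\text{and}\quad\|\nabla^2\sigma_\theta(x)\|\leq\frac{\tau}{\sqrt{1+\|x\|^2}} .
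$$
The derivative $\partial_1\psi$ is $1$-Lipschitzian and vanishes on $\{\xi\leq0\}$, so $|\partial_1\psi(\sigma_\theta(x),t)|\leq\max\{\sigma_\theta(x),0\}\leq\|x\|$. By the chain and product rules, the local Lipschitz constant of $\nabla\Psi_\theta$ is everywhere at most $(1+\tau)^2+\tau=\mu$. Hence $F_\theta\in\mathcal F_q(\mathbb R^{n+1})$. In particular, $F_\theta$ is a monotone and nonexpansive gradient. By Moreau's characterization [15], the nonexpansive gradient of a convex function is a proximity operator.

Next, we check consistency. For small $\tau$, the number $\xi=s-\tau\sqrt{1+s^2}$ is positive, and
$$
\nabla\Psi_\theta(s\theta,0)=\xi\Big(-a\Big(1-\frac{\tau s}{\sqrt{1+s^2}}\Big)\theta,\ b\Big).
$$
As $\tau\downarrow0$, the residual $F_\theta(s\theta,0)-p$ therefore tends to $\ell(1-qa)(a\theta,-b)$. Its norm depends neither on $n$ nor on $\theta$. By (3.2), we can fix $\tau$ so that $x^*=s\theta$ makes the instance $(\varepsilon,r)$-consistent for all $n$ and $\theta$. Set $c=\tau^2/2$.

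Finally, we show that $\theta$ remains hidden. If $\langle\theta\mid x\rangle\leq\tau\|x\|$, then $\sigma_\theta(x)<0$, and hence
$$
F_\theta(x,t)=F_0(x,t),\quad\text{where}\quad F_0(x,t)=\tfrac12\big(x,\ t+q|t|/\mu\big). \tag{5.2}
$$
At such a point $x$, we have $f(x)=\|x\|^2/4+\rho^2>\beta$.

Draw $\theta$ uniformly from the unit sphere. For each fixed $x$, the spherical cap estimate [2, Lemma 2.2] gives
$$
\mathsf P\big(\langle\theta\mid x\rangle>\tau\|x\|\big)\leq e^{-n\tau^2/2}.
$$
Fix the random choices of the algorithm and answer its first $N$ queries with $F_0$. The $x$-components of these queries, together with the output, form a list of at most $N+1$ points that does not depend on $\theta$. With probability at least $1-(N+1)e^{-cn}$, all of them satisfy $\langle\theta\mid x\rangle\leq\tau\|x\|$. On this event, (5.2) shows that the run with $F_\theta$ is identical, and that its output satisfies $f(x)>\beta$. Averaging over the random choices of the algorithm yields a vector $\theta$ for which $F=F_\theta$ has the stated property. ∎
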